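\documentclass[runningheads]{llncs}
\usepackage{amsmath,amsfonts}

\newcommand{\veca}{\mathbf{a}}
\newcommand{\vecb}{\mathbf{b}}
\newcommand{\vecp}{\mathbf{p}}
\newcommand{\vecv}{\mathbf{v}}
\newcommand{\G}[3]{\mathcal{G}\left(#1,#2,#3\right)}

\begin{document}
\title{A Direct Proof of the Query Lower Bound for Approximate Pure Equilibria in Lipschitz Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Direct Query Lower Bound for Lipschitz Games}
\authorrunning{}
\institute{}
\maketitle

\begin{abstract}
Goldberg and Katzman proved that a randomized algorithm needs $\lambda^22^{\Omega(n\lambda/\epsilon)}$ payoff queries to find an $\epsilon$-approximate pure Nash equilibrium of an $n$-player, binary-action, $\lambda$-Lipschitz game, for small $\epsilon$ and for $\lambda$ in the range where Azrieli and Shmaya guarantee that one exists. Their proof is a reduction from Babichenko's lower bound for unrestricted games, which rests in turn on a lower bound for Brouwer fixed points. We give a short proof that needs neither result. It builds a hard game from independent random action profiles, verifies two elementary properties of that game, and finishes with the Chernoff bound and a union bound. The conclusion is also stronger: for $\epsilon\leq\frac12$ and inverse-polynomial success probability, $2^{\Omega(n)}$ queries are needed as soon as $\lambda\geq640\epsilon/n$.
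\end{abstract}

\section{Introduction}

In a $\lambda$-Lipschitz game, no player can move the payoff of another by more than $\lambda$ by switching actions. Azrieli and Shmaya \cite{AS13} discovered that players with so little influence have no need to randomize. If there are $n$ players with two actions each, and $\lambda\leq\epsilon/\sqrt{8n\log4n}$, then some \emph{pure} profile is an $\epsilon$-approximate Nash equilibrium. Goldberg and Katzman \cite{GK21} showed that locating such a profile nevertheless takes $\lambda^22^{\Omega(n\lambda/\epsilon)}$ payoff queries.

Their argument is the last link in a chain of reductions. A hidden path is turned into a continuous map, the map into an unrestricted game, and that game into a Lipschitz game. A reader who wants to see why the problem is hard must follow every link. This suggests a question:
\begin{quote}
\emph{Can one simply write down a Lipschitz game whose approximate pure equilibria are hard to find?}
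\end{quote}
We write down such a game in Definition~\ref{def:path}, and analyze it from first principles in about two pages.

\subsection{Prior Work}

Hirsch, Papadimitriou and Vavasis \cite{HPV89} proved an exponential deterministic query lower bound for approximate Brouwer fixed points, by building a Lipschitz map around a long hidden path. Hart and Nisan \cite{HN18} used random paths in the hypercube to obtain lower bounds for correlated equilibria. Babichenko \cite{Bab16} extended the fixed-point bound to randomized algorithms. Through an imitation game, he deduced that well-supported Nash equilibria of binary-action games require $2^{\Omega(n)}$ queries at a small constant accuracy. Chen, Cheng and Tang \cite{CCT17} and Rubinstein \cite{Rub16} went on to treat ordinary approximate equilibria. The bound of \cite{HPV89} is still the starting point for new results, such as that of Bernasconi et al.\ \cite{BCCH26} on min-max optimization.

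The work closest to ours is \cite{GK21}. It replaces each player of an unrestricted game by a population, so that individuals have little influence. It then simulates queries to the population game by approximate queries of mixed profiles of the original game, and invokes \cite{Bab16}. There is room for only $\Theta(n\lambda/\epsilon)$ populations, which accounts for the exponent. The same authors later used populations to prove PPAD-completeness for Lipschitz polymatrix games with suitable parameters \cite{GK23}.

On the algorithmic side, Goldberg, Marmolejo-Coss\'io and Wu \cite{GCW19} find mixed $(\frac18+\alpha)$-approximate equilibria of binary-action $\frac1n$-Lipschitz games with $O(\log n)$ randomized queries, for any constant $\alpha>0$.

\subsection{Our Contributions}

We prove the main theorem of \cite{GK21}, with explicit constants, as Corollary~\ref{cor:GK}. The proof uses no earlier lower bound, and it dispenses with the intermediate fixed-point problem, the populations and the approximate queries.

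The corollary follows from Theorem~\ref{thm:main}, which gives a bound of $2^{\Omega(n)}$ when $\epsilon\leq\frac12$, $\lambda\geq640\epsilon/n$ and the success probability is $1/\mathrm{poly}(n)$. Since $2^n$ queries reveal the whole game, this exponent is optimal up to a constant factor. By comparison, the exponent $n\lambda/\epsilon$ is below $\sqrt n$ throughout the range treated in \cite{GK21}. Goldberg and Katzman also ask about the case $\epsilon=\Omega(n\lambda)$; Theorem~\ref{thm:main} covers the part of it in which $\epsilon\leq\min\{n\lambda/640,\frac12\}$.

Several ideas are borrowed. From \cite{HPV89} we take the plan of sending points on a hidden path forward, points at a moderate distance backward, and remote points toward the start. Related maps without approximate fixed points occur in infinite dimensions \cite{BS83,LS85}. Placing the vertices of the path far apart is due to Rubinstein \cite{Rub16}, who uses an error-correcting code. Paying players to imitate the value of a map comes from Shmaya \cite{Shm12} and Babichenko \cite{Bab16}. Our formula for $\tau$ below is a local version of McShane's Lipschitz extension \cite{McS34}. Arguing that a random path must be discovered step by step is standard \cite{HN18,CDHS20}.

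What we add is a way to carry out this plan on the pure profiles themselves. We take the segments of the path to be subcubes, so that only players whose target is exactly $0$ or $1$ matter, and there are no approximation errors to track. A single maximum then produces both the forward and the backward motion, and the corners of the path need no separate treatment.

Section~\ref{sec:prelim} sets out the model and the game, and Section~\ref{sec:results} proves the lower bounds. The appendix recalls the existence proof of \cite{AS13}.

\section{Preliminaries}\label{sec:prelim}

Our conventions are these.
\begin{itemize}
\item The players are $[n]=\{1,\ldots,n\}$, and each has action set $\{0,1\}$.
\item Action profiles $\veca,\vecb,\vecv\in\{0,1\}^n$ are printed in bold. Subscripts index players and superscripts index sequences of profiles.
\item $\veca^{\oplus i}$ is the profile obtained from $\veca$ when player $i$ switches actions. We call $\veca$ and $\veca^{\oplus i}$ \emph{neighbors}.
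\end{itemize}
For a binomial variable $X$ with $n$ trials and success probability $p$, the Chernoff bound \cite[Theorem 4.5]{MU05} states that $\Pr(X\leq np/2)\leq e^{-np/8}$. In particular,
\begin{equation}\label{eq:chernoff}
\Pr(X<n/32)\leq e^{-n/128}\qquad\text{whenever }p\geq1/16.
\end{equation}

\subsection{The Game Model}

A game gives each player $i$ a payoff function $u_i:\{0,1\}^n\to[0,1]$.

\begin{definition}[Equilibria]
A profile $\veca$ is an {\em $\epsilon$-approximate pure Nash equilibrium} ($\epsilon$-PNE) if $u_i(\veca^{\oplus i})\leq u_i(\veca)+\epsilon$ for all $i\in[n]$.
\end{definition}

\begin{definition}[Lipschitz Games]
A game is {\em $\lambda$-Lipschitz} if $|u_i(\veca)-u_i(\vecb)|\leq\lambda$ for every player $i$ and all neighbors $\veca,\vecb$ with $a_i=b_i$. We write $\G n2\lambda$ for the class of such games with $n$ players.
\end{definition}

\subsection{The Query Model}

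\begin{definition}[Queries]
In a {\em profile query}, an algorithm names a profile $\veca$ and is told $u_1(\veca),\ldots,u_n(\veca)$.
\end{definition}

An algorithm knows $n$, $\epsilon$ and $\lambda$, may toss coins, and chooses its queries adaptively. We count queries in the worst case. A stated success probability is over the coins, and must be achieved on each game under consideration.

\subsection{The Path Game}

For this construction and Lemmas~\ref{lem:lip} and~\ref{lem:end}, fix $n>640$ and $0<\epsilon\leq\frac12$. We measure Hamming distances in units of $r=n/320>2$.

A \emph{path} of length $T\geq1$ is any sequence of profiles $P=(\vecv^0,\ldots,\vecv^T)$ with $\vecv^0=\mathbf 0$. Let $\gamma_i:[0,T]\to[0,1]$ be the piecewise linear interpolation of the values $\gamma_i(t)=v^t_i$, which is a $1$-Lipschitz function. For an integer $0\leq t<T$, \emph{segment} $t$ is the smallest subcube containing $\vecv^t$ and $\vecv^{t+1}$. The distance from $\veca$ to it is
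\[
d_t(\veca)=\frac1r\left|\left\{i\in[n]:v^t_i=v^{t+1}_i\neq a_i\right\}\right|.
\]
We say that $\veca$ is \emph{near} segment $t$ if $d_t(\veca)<5$.

\begin{definition}[Path Game]\label{def:path}
Given a path $P$, and with $t$ ranging over its segments, set
\begin{align*}
\tau(\veca)&=\max\bigl(\{0\}\cup\{t+1-d_t(\veca):d_t(\veca)<5\}\bigr)\in[0,T],\\
h(\veca)&=\max\bigl\{0,\ 3-\min\nolimits_td_t(\veca)\bigr\},\\
f_i(\veca)&=\min\bigl\{\gamma_i(\tau(\veca)),\ h(\veca)\bigr\}\in[0,1].
\end{align*}
The {\em path game} $G_P$ has payoffs $u_i(\veca)=2\epsilon\,\bigl(1-|a_i-f_i(\veca)|\bigr)$.
\end{definition}

Thus player $i$ is paid for matching a target $f_i(\veca)$. The time $\tau(\veca)$ selects a point of the path, which lies ahead of $\veca$ when $\veca$ is on the path and falls behind as $\veca$ moves away. The cap $h(\veca)$ starts to act only when the distance from the path exceeds $2$. By distance $3$, it has lowered the target to the starting profile $\mathbf 0$.

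We need just one property of the path.

\begin{definition}[Separation]
A path is {\em separated} if, for all segments $t,s$ with $t\leq s-2$, the set
\[
I_{t,s}=\left\{i\in[n]:v^t_i=v^{t+1}_i=0\text{ and }v^s_i=v^{s+1}_i=1\right\}
\]
has at least $10r=n/32$ elements.
\end{definition}

A player in $I_{t,s}$ is counted in $d_t(\veca)$ if $a_i=1$, and in $d_s(\veca)$ if $a_i=0$. On a separated path we therefore have $d_t(\veca)+d_s(\veca)\geq10$ whenever $t\leq s-2$, and so
\begin{equation}\label{eq:consecutive}
\text{if $\veca$ is near segments $t$ and $s$, then $|s-t|\leq1$.}
\end{equation}

\section{Results}\label{sec:results}

The argument has two parts.
\begin{itemize}
\item Section~\ref{subsec:hard} shows that path games are Lipschitz and hard to solve.
\item Section~\ref{subsec:GK} derives the bound of \cite{GK21} over its whole range of parameters.
\end{itemize}

\subsection{Hardness of Path Games}\label{subsec:hard}

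\begin{theorem}[Main Result]\label{thm:main}
Let $n>640$, $0<\epsilon\leq\frac12$ and $\lambda\geq640\epsilon/n$. Suppose that a randomized algorithm makes at most $q$ profile queries and, on every game in $\G n2\lambda$ that has an $\epsilon$-PNE, outputs one with probability at least $\beta>0$. Then
\[
q\geq\sqrt\beta\,e^{n/256}-1.
\]
\end{theorem}

Two lemmas show that a separated path gives a Lipschitz game whose only $\epsilon$-PNE is the end of the path. We then choose the path at random, and show that an algorithm is unlikely to advance along it by more than one step per query.

\begin{lemma}\label{lem:lip}
If $P$ is separated, then $G_P$ is $(640\epsilon/n)$-Lipschitz.
\end{lemma}

\begin{proof}
Let $\veca,\vecb$ be neighbors. We prove that, for every player $i$,
\begin{equation}\label{eq:lip}
|f_i(\veca)-f_i(\vecb)|\leq1/r.
\end{equation}
This suffices, as $2\epsilon/r=640\epsilon/n$. Each $d_t$, and hence $h$, changes by at most $1/r$ between $\veca$ and $\vecb$. If $h$ vanishes at either profile, then $f_i(\veca)$ and $f_i(\vecb)$ both lie in $[0,1/r]$ and we are done.

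So assume $h(\veca),h(\vecb)>0$. Since $\gamma_i$ is $1$-Lipschitz, it is enough to show that $\tau$ changes by at most $1/r$, or by symmetry that $\tau(\vecb)\geq\tau(\veca)-1/r$. This is clear if $\tau(\veca)=0$. Otherwise $\tau(\veca)=s+1-d_s(\veca)$ for a segment $s$ near $\veca$. As $h(\veca)>0$, some segment $t$ has $d_t(\veca)<3$. Because $s$ attains the maximum defining $\tau(\veca)$, and $s-t\leq1$ by \eqref{eq:consecutive},
\[
d_s(\veca)\leq d_t(\veca)+s-t<4.
\]
Hence $\vecb$ is also near segment $s$, and $\tau(\vecb)\geq s+1-d_s(\vecb)\geq\tau(\veca)-1/r$.\qed
\end{proof}

\begin{lemma}\label{lem:end}
If $P$ is separated, then $\vecv^T$ is the unique $\epsilon$-PNE of $G_P$.
\end{lemma}

\begin{proof}
At $\vecv^T$ we have $d_{T-1}=0$, so $\tau=T$, $h=3$ and $f_i=v^T_i$. Every player receives the maximum payoff $2\epsilon$, so $\vecv^T$ is an $\epsilon$-PNE.

Now let $\veca$ be any $\epsilon$-PNE. A player with $f_i(\veca)=1-a_i$ would receive $0$, and by \eqref{eq:lip} could obtain at least $2\epsilon(1-1/r)>\epsilon$ by switching. Therefore
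\begin{equation}\label{eq:obey}
a_i=f_i(\veca)\qquad\text{whenever }f_i(\veca)\in\{0,1\}.
\end{equation}
If $\tau(\veca)$ were $0$, then \eqref{eq:obey} would give $\veca=\mathbf 0$, whereas $\tau(\mathbf 0)\geq1$. So $\tau(\veca)=s+1-d_s(\veca)$ for a segment $s$ near $\veca$. Suppose that $\tau(\veca)<T$, and let $t=\lfloor\tau(\veca)\rfloor$.
\begin{itemize}
\item If $h(\veca)\geq1$, then $f_i(\veca)=\gamma_i(\tau(\veca))$ for all $i$. By \eqref{eq:obey}, $a_i=v^t_i$ whenever $v^t_i=v^{t+1}_i$. Thus $d_t(\veca)=0$ and $\tau(\veca)\geq t+1$, contradicting the choice of $t$.
\item If $h(\veca)<1$, then $d_s(\veca)>2$, so $\tau(\veca)<s-1$ and $t\leq s-2$. Each $i\in I_{t,s}$ has $\gamma_i(\tau(\veca))=0$, and hence $a_i=0$ by \eqref{eq:obey}. Thus $d_s(\veca)\geq|I_{t,s}|/r\geq10$, although $\veca$ is near segment $s$.
\end{itemize}
It follows that $\tau(\veca)=T$. This forces $d_{T-1}(\veca)=0$, so $f_i(\veca)=v^T_i$ for all $i$, and $\veca=\vecv^T$ by \eqref{eq:obey}.\qed
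\end{proof}

\begin{proof}[Theorem~\ref{thm:main}]
We may assume that the algorithm makes exactly $q$ queries and then outputs a profile, whatever answers it receives. Let $T=q+1$. Draw $\vecv^1,\ldots,\vecv^T$ uniformly from $\{0,1\}^n$, independently of each other and of the algorithm's coins. Let $P$ be the resulting path, and let $P_k=(\vecv^0,\ldots,\vecv^k)$.

Consider a \emph{simulated run}, in which the $k$th query $\veca^k$ is answered according to the game $G_{P_k}$, for $k=1,\ldots,q$. Then $\veca^k$ is determined by the coins and $P_{k-1}$, and the output is determined by the coins and $P_{T-1}$. We bound the probabilities of three events.
\begin{itemize}
\item $E_1$: \emph{$P$ is not separated.} Each $|I_{t,s}|$ is binomial with $p=\frac1{16}$ (or $p=\frac18$ if $t=0$). By \eqref{eq:chernoff}, $\Pr(E_1)\leq\binom T2e^{-n/128}$.
\item $E_2$: \emph{some $\veca^k$ is near a segment $s\geq k$.} For $1\leq k\leq s<T$, the pair $(\vecv^s,\vecv^{s+1})$ is uniform and independent of $\veca^k$, so $r\,d_s(\veca^k)$ is binomial with $p=\frac14$. As $5r<n/32$, \eqref{eq:chernoff} gives $\Pr(E_2)\leq\binom T2e^{-n/128}$.
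\item $E_3$: \emph{the simulated run outputs $\vecv^T$.} The output is independent of $\vecv^T$, so $\Pr(E_3)=2^{-n}$.
\end{itemize}

Suppose that $E_2$ does not occur. Then in $G_P$ the segments $s\geq k$ affect neither $\tau(\veca^k)$ nor $h(\veca^k)$, and $\tau(\veca^k)\leq k$. Hence $G_P$ and $G_{P_k}$ have the same payoffs at $\veca^k$. By induction on $k$, the simulated run coincides with the true run on $G_P$ with the same coins. So whenever the true run outputs $\vecv^T$, either $E_2$ or $E_3$ occurs.

For each separated $P$, Lemmas~\ref{lem:lip} and~\ref{lem:end} imply that the true run outputs $\vecv^T$ with probability at least $\beta$. For every other $P$, the event $E_1$ occurs. Therefore
\[
\beta\leq\Pr(E_1\cup E_2\cup E_3)\leq T(T-1)e^{-n/128}+2^{-n}\leq(q+1)^2e^{-n/128},
\]
which rearranges to the stated bound.\qed
\end{proof}

\subsection{The Goldberg--Katzman Bound}\label{subsec:GK}

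The main theorem of \cite{GK21} asserts a bound of $\lambda^22^{\Omega(n\lambda/\epsilon)}$ for $\epsilon$ below some constant $\epsilon_0$, $\lambda\leq\epsilon/\sqrt{8n\log4n}$ and success probability $1/\mathrm{poly}(n)$. Every inverse polynomial exceeds $e^{-n/256}$ for large $n$, so the next statement contains that theorem, with $\epsilon_0=\frac12$.

\begin{corollary}\label{cor:GK}
Let $n\geq1$, $0<\epsilon\leq\frac12$ and $0<\lambda\leq\epsilon/\sqrt{8n\log4n}$. Each game in $\G n2\lambda$ has an $\epsilon$-PNE. A randomized algorithm that finds one in each such game with probability at least $e^{-n/256}$ needs at least $\lambda^22^{n\lambda/(640\epsilon)}$ profile queries.
\end{corollary}

\begin{proof}
Existence is the theorem of \cite{AS13}; see Appendix~\ref{app:exist}. Suppose the algorithm makes at most $q$ queries. Put $\kappa=n\lambda/(640\epsilon)$, and note that $\lambda\leq\frac12$ and $640\kappa\leq\sqrt n$.

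If $\kappa\geq1$, then $n\geq640^2\kappa$ and Theorem~\ref{thm:main} applies. It gives
\[
q\geq e^{n/512}-1\geq e^{2\kappa}-1\geq\lambda^22^\kappa.
\]

If $\kappa<1$, then $\lambda^22^\kappa<1$, so we need only rule out $q=0$. Choose $\vecv$ uniformly, and pay player $i$ the amount $1$ if $a_i=v_i$ and $0$ otherwise. This game lies in $\G n2\lambda$, and its only $\epsilon$-PNE is $\vecv$. An algorithm making no queries outputs $\vecv$ with probability $2^{-n}<e^{-n/256}$.\qed
\end{proof}

\section{Further Directions}

We chose the constants to keep the proof short. For binary-action $\frac1n$-Lipschitz games, Theorem~\ref{thm:main} shows that a $\frac1{640}$-PNE requires exponentially many queries, while \cite{GCW19} finds a mixed $(\frac18+\alpha)$-approximate equilibrium with logarithmically many. We do not know the accuracy at which the problem becomes hard, or whether the complexity takes intermediate values along the way. One may also ask whether path games can shorten the proofs of communication lower bounds for approximate equilibria.

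\appendix

\section{The Existence of Approximate Pure Equilibria}\label{app:exist}

For completeness we give the argument of Azrieli and Shmaya \cite{AS13}. It plays no part in the lower bounds. It uses Nash's theorem that every finite game has a mixed equilibrium \cite{N51}, and McDiarmid's inequality \cite{McD89}: if $Z$ is a function of $n$ independent variables, and changing any one of them changes $Z$ by at most $\lambda$, then $\Pr(|Z-\mathbb EZ|\geq x)\leq2e^{-2x^2/(n\lambda^2)}$ for all $x>0$.

\begin{claim}
If $0<\lambda\leq\epsilon/\sqrt{8n\log4n}$, then each game in $\G n2\lambda$ has an $\epsilon$-PNE.
\end{claim}

\begin{proof}
Sample $\veca$ from a mixed Nash equilibrium $\vecp$. Let $Z_{ij}$ be the payoff that player $i$ would receive by playing $j\in\{0,1\}$ against the other players' actions in $\veca$. Then
\[
\Pr\bigl(|Z_{ij}-\mathbb EZ_{ij}|\geq\epsilon/2\bigr)\leq2e^{-\epsilon^2/(2n\lambda^2)}\leq2(4n)^{-4}<\frac1{2n}.
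\]
So for some $\veca$ in the support of $\vecp$, all $2n$ values $Z_{ij}$ are within $\epsilon/2$ of their means. Since $\vecp$ is an equilibrium, $j=a_i$ maximizes $\mathbb EZ_{ij}$. Hence no player gains more than $\epsilon$ by switching at $\veca$.\qed
\end{proof}

\end{document}
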